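# Batching Questions for Crowd Entity Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowd Entity Resolution (ER) algorithms choose each question after seeing the previous answers, but a crowd is fast only when questions are posted in batches. We ask how many batches are needed to match a strategy that asks one question at a time. We use the model of Whang, Lofgren and Garcia-Molina: the match probabilities of $n$ records are known, answers are independent and error-free, and entities are the transitive closure of the YES answers. For exact resolution with $\rho$ times the optimal expected number of questions, where $1+n^{-1/2}\le\rho\le n$, we show that $\Theta(\log n/\log\rho)$ batches suffice and are necessary in the worst case. Settling for less than perfect $F_1$ accuracy can instead force $n^{\Omega(1)}$ batches, even with polynomially more questions. Such instances are exceptional, however. Take any probability graph and shift all its log-odds by $t$. For all $t$ outside a set of small constant measure, every strategy with $B$ questions can be matched, up to a small constant loss in expected $F_1$, by $O(\log n)$ batches of $B$ questions. On every graph, $O(\sqrt Y)$ batches of size polynomial in $B$ suffice, where $Y\ge1$ is the strategy's expected number of YES answers. Both batch counts are optimal for polynomial budgets.

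## I. INTRODUCTION

Whang, Lofgren and Garcia-Molina [1] select crowd questions by their effect on the expected $F_1$ accuracy of ER. To reduce latency, they also try posting the top 100 questions together. In their experiment this raises the number of questions only from 280 to 400. We would like to know whether batching is always this cheap.

The difficulty comes from a distinctive feature of their model: answers are *local*. A worker may match a childhood photo with a teenage photo, and the teenage photo with an adult one, yet fail to match the first with the last. Two piles of photos may thus be linked only by a long chain. A sequential strategy follows the chain link by link, while a batch must be chosen before we know where the chain leads.

One might expect the problem to be hardest when we demand a perfect result. We find the opposite. An exact strategy has to examine every part of the graph, and can work on all parts at once. A strategy that aims for 99% accuracy may ignore almost all records, and finding the few that matter can be inherently sequential.

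Our results are the following.

- For exact resolution, we determine the tradeoff between batches and questions. For example, $O(\log n)$ batches and 1% more questions than the sequential optimum suffice on every probability graph (Section III).
- We batch an arbitrary strategy by *rehearsing* it on sampled possible worlds. For a fixed loss in accuracy, $O(\log n)$ batches suffice at most calibrations of any graph, with $O(\log n)$ times as many questions. On every graph, $O(\sqrt Y)$ batches suffice, with $O(Y)$ times as many questions (Section IV).
- We show that neither batch count can be improved with any fixed polynomial budget. The $\Omega(\sqrt Y)$ bound holds on graphs where it is $n^{\Omega(1)}$ (Section V).

All results are theoretical, and we report no experiments.

## II. PRELIMINARIES

### A. ER Model

A *match probability graph* $P$ gives each pair $e$ of the $n\ge2$ records a probability $p_e$. A *possible world* $x$ sets $x_e=1$ (YES) with probability $p_e$, independently for all pairs. The gold standard $S(x)$ is the set of pairs joined by a path of YES pairs. A pair is *uncertain* if $0<p_e<1$. We write $v_e=p_e(1-p_e)$.

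The probabilities in [1] are estimated from training data, so we also consider *recalibrations*. The graph $P_t$ multiplies the odds $p_e/(1-p_e)$ of every uncertain pair by $\exp(t)$. Statements about $P_t$ assume that the world is drawn from $P_t$ and that the algorithm knows $P_t$.

### B. Human Interaction

Asking about $e$ reveals $x_e$. A *strategy* $\pi$ asks distinct questions, possibly using random coins, and outputs a set of pairs $O$. It has *budget* $B$ if it never asks more than $B$ questions. It *uses $r$ batches* if it always asks its questions in at most $r$ groups, each chosen using only the answers to earlier groups. Otherwise we think of it as sequential, like the GCER and Half algorithms of [1].

The *transcript* of a run consists of its coins, questions and answers. Given the transcript, the unasked pairs are still independent with their original probabilities.

### C. Evaluating ER

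Let $F_1(O,S)=2|O\cap S|/(|O|+|S|)$, with $F_1(\emptyset,\emptyset)=1$. The *accuracy* of $\pi$ is $\mathrm{Acc}(\pi)=E[F_1(O,S(x))]$. If $S\subseteq S'$ and $S'\neq\emptyset$, then

$$|F_1(O,S')-F_1(O,S)|\le 2\,(1-|S|/|S'|).\tag{1}$$

Indeed, adding $d$ pairs to $S$ raises the numerator by at most $2d$ and the denominator by $d$. The case $S=\emptyset$ is trivial.

## III. EXACT RESOLUTION

A strategy is *exact* if it always outputs $S(x)$. Call an uncertain pair *live* if it is unasked and its records are not yet joined by known YES pairs. An exact strategy can stop precisely when no pair is live.

Order the pairs by decreasing probability, breaking ties in a fixed way. A pair is *needed* in $x$ if earlier YES pairs do not join its records. Diwan et al. [2, Theorem 4.1] show that asking the needed uncertain pairs in this order minimizes the expected number of questions until no pair is live. We write OPT for this minimum.

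### A. Threshold Algorithm

Let $q_e$ be the probability that $e$ is needed, given the answers so far.

> **Algorithm 1: Threshold**
> **input:** a graph $P$ and an overhead $\rho$
> 1. Repeat $r=\lceil4\ln n/\ln\rho\rceil$ times: ask, in one batch, all live pairs with $q_e\ge1/\rho$.
> 2. Ask all remaining live pairs.
> 3. Return the transitive closure of the known YES pairs.

To illustrate, take the example of [1] with $p_{ab}=1$, $p_{bc}=0.6$ and $p_{ac}=0.2$. Then $q_{bc}=1$, $q_{ac}=0.4$ and $\mathrm{OPT}=1.4$. With $\rho=3$ both questions are posted together. With $\rho=2$ the second waits for the first.

**Proposition 3.1.** *For every $P$ and $\rho\ge1+1/n$, Algorithm 1 is exact, uses $\lceil4\ln n/\ln\rho\rceil+1$ batches, and asks at most $\rho\cdot\mathrm{OPT}$ questions in expectation.*

*Proof:* Exactness is immediate. Let $C$ be the known YES pairs before some batch of Step 1. Let $R$ be the number of edges in a spanning forest of the live pairs after contracting $C$. Write $C'$ and $R'$ for the values after the batch. We claim that $E[R']\le R/\rho$, given the earlier answers.

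Let $U$ be the live pairs that the batch skips. Scan $U$ in order, and put a pair in $T$ unless its records are joined by $C$ and the pairs already in $T$. Then $|T|\le R$, and $T$ is determined before the batch is answered.

Suppose that $e\in T$ is not needed, so that a path of earlier YES pairs joins its records. Each pair on the path lies in $C'$, or has its records joined by $C$, or is an earlier member of $U$. Hence $C'$ and the members of $T$ before $e$ join the records of $e$.

It follows that $C'$ and the needed members of $T$ join the records of every pair in $T$, and so of every pair in $U$. All pairs that remain live lie in $U$. Thus $R'$ is at most the number of needed members of $T$. Each member is needed with probability below $1/\rho$, which proves the claim.

Step 2 therefore finds a live pair with probability at most $n\rho^{-r}\le n^{-3}$, and its expected cost is at most $1/n$.

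In Step 1, each batch has size at most $\rho\sum q_e$, summed over the batch. This is $\rho$ times its conditional expected number of needed pairs. The batches are disjoint, so Step 1 costs at most $\rho\cdot\mathrm{OPT}$. If there is any live pair at the start, the first one has $q_e=1$, and we have overcharged it by $\rho-1\ge1/n$. This pays for Step 2. ∎

Exact values of $q_e$ are not required. If each batch contains all live pairs with $q_e\ge\rho^{-1/2}$ and none with $q_e<1/\rho$, the same proof works with twice as many batches. For $\rho\le n$, polynomially many sampled worlds identify such a batch with high probability.

### B. Optimality

**Proposition 3.2.** *For every $n\ge8$ there is a graph on which, for every $\rho\ge1+n^{-1/2}$, an exact strategy with $r$ batches and at most $\rho\cdot\mathrm{OPT}$ expected questions must have $r\ge\ln n/(20\ln\rho)$.*

*Proof:* Join $n-1$ records by pairs of probability 1. The last record matches the $i$th of them with probability $1/(k+i)$, where $k=\lfloor\sqrt n\rfloor$. Any $c$ uncertain pairs are all NO with probability at least $k/(k+c)$, with equality for the first $c$. Put $\lambda=\ln((k+n-1)/k)\ge\frac12\ln n\ge1$. Then

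$$\mathrm{OPT}=\sum_{c=0}^{n-2}\frac{k}{k+c}\le k\lambda+1\le k\lambda\exp(1/k).$$

Fix the coins of the strategy. Let $c_j$ be the number of uncertain pairs in its first $j$ batches when all of them are answered NO. Exactness gives $c_r=n-1$. By the inequality of arithmetic and geometric means, the expected cost is at least

$$\sum_{j=1}^r k\Big(\frac{k+c_j}{k+c_{j-1}}-1\Big)\ge kr(\exp(\lambda/r)-1)\ge k\lambda\exp\Big(\frac{\lambda}{2r}\Big).$$

Hence $\ln\rho\ge\ln n/(4r)-1/k$. Finally, $1/k\le2n^{-1/2}\le4\ln\rho$. ∎

## IV. BATCHING ARBITRARY STRATEGIES

We now take any strategy $\pi$ as a black box. It may have a small budget, and it may leave much of $S(x)$ undetermined.

### A. Rehearsal Algorithm

A *rehearsal* draws a world that is consistent with the answers so far and runs $\pi$ on it, without consulting the crowd.

> **Algorithm 2: Rehearse**
> **input:** a graph $P$, a strategy $\pi$, and integers $r,m\ge1$
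> 1. Choose $J$ uniformly from $\{0,\dots,r-1\}$.
> 2. Repeat $J$ times: run $m$ independent rehearsals, and ask the crowd, in one batch, every unasked pair that they examined.
> 3. Run one more rehearsal and return its output.

If $\pi$ has budget $B$, the algorithm uses fewer than $r$ batches of at most $mB$ questions each. The *loss* is $\mathrm{Acc}(\pi)$ minus the accuracy of the algorithm.

To bound the loss, let $x^{e,0}$ and $x^{e,1}$ denote $x$ with $e$ set to NO and to YES. Define

$$\Delta_e(x)=1-\frac{|S(x^{e,0})|}{|S(x^{e,1})|},\qquad \Phi(P)=\sum_e v_e\,E[\Delta_e(x)].$$

We call $\Phi(P)$ the *fragility* of $P$. It is the expected number of YES pairs whose removal separates a random pair of $S(x)$, each counted with weight $1-p_e$. So it is at most the expected size of the largest entity. In our example, $\Phi=(0.24\cdot0.8+0.16\cdot0.4)\cdot\frac23\approx0.17$.

Let $y$ be obtained from $x$ by redrawing each answer independently with probability $\eta$. Let $\pi_\eta$ run $\pi$ on $y$, with its output scored against $S(x)$. Thus $\pi_0$ is $\pi$ and $\pi_1$ is a rehearsal. The next proof adapts the hybrid argument of O'Donnell et al. [3].

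**Proposition 4.1.** *If $A$ is the set of pairs examined by $\pi_\eta$, then*

$$\mathrm{Acc}(\pi)-\mathrm{Acc}(\pi_\eta)\le4\eta\,E\sum_{e\in A}v_e\Delta_e(x).$$

*Proof:* Let the run examine $e_1,\dots,e_\tau$ and output $O$. Let $z^i$ equal $y$ on $e_{i+1},\dots,e_\tau$ and $x$ elsewhere. Given the transcript, the unexamined coordinates of both $x$ and $y$ have their original law. So $(O,z^0)$ is distributed as $(O,y)$, while $z^\tau=x$. The left side is therefore

$$E\sum_{i\le\tau}\big[F_1(O,S(z^{i-1}))-F_1(O,S(z^i))\big].$$

By (1), term $i$ is at most $2\Delta_{e_i}(z^i)$ if $x_{e_i}\ne y_{e_i}$, and it is zero otherwise.

Condition on the coins and on both worlds at $e_1,\dots,e_{i-1}$. This determines whether $\tau\ge i$, and if so it determines $e_i$. The worlds differ at $e_i$ with probability $2\eta v_{e_i}$. Whatever their values there, the remaining coordinates of $z^i$ have their original law, as above. Also, $z^i$ agrees with $x$ on $e_1,\dots,e_{i-1}$, and $\Delta_{e_i}$ does not depend on coordinate $e_i$. So the conditional expectation of term $i$ is at most that of $4\eta v_{e_i}\Delta_{e_i}(x)$. Summing over $i$ finishes the proof. ∎

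For the analysis, imagine that Step 2 always runs $r$ times. Let $P^j$ be the graph after $j$ batches, in which each asked pair has probability 0 or 1. The accuracy of $\pi$ on $P^j$, averaged over the answers, is $\mathrm{Acc}(\pi)$.

**Proposition 4.2.** *With $m=1$, the loss of Algorithm 2 is at most $4\Phi(P)/r$.*

*Proof:* Apply Proposition 4.1 to $P^j$ with $\eta=1$. Asked pairs have $v_e=0$ in $P^j$, so only newly examined pairs contribute. These are distributed as batch $j+1$. Hence the loss given $J=j$ is at most

$$4E\sum_{e\in\text{batch }j+1}v_e\Delta_e(x).$$

The batches are disjoint, so these $r$ bounds sum to at most $4\Phi(P)$. ∎

### B. Most Calibrations

Fragility can be polynomially large, but it cannot stay large as the calibration varies. Let $g(x)=1+\frac12+\dots+\frac1{|S(x)|}$, with $g=0$ if $S(x)$ is empty. Then $0\le g\le2\ln n$, and

$$\Delta_e(x)\le D_eg(x):=g(x^{e,1})-g(x^{e,0}).\tag{2}$$

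**Proposition 4.3.** *For every $P$ we have $\int_{-\infty}^{\infty}\Phi(P_t)\,dt\le2\ln n$. Consequently, let $\epsilon,\delta>0$ and $r\ge8\ln n/(\epsilon\delta)$. For all $t$ outside a set of measure at most $\delta$, every strategy with budget $B$ on $P_t$ is matched up to loss $\epsilon$ by $r$ batches of at most $B$ questions.*

*Proof:* Under recalibration, $dp_e/dt=v_e$. The expectation of $g$ is multilinear in the probabilities, so by (2),

$$\frac{d}{dt}E[g]=\sum_ev_eE[D_eg]\ge\Phi(P_t).$$

Integrating gives the first claim. Hence $\Phi(P_t)>2\ln n/\delta$ only on a set of measure at most $\delta$. Outside this set, apply Proposition 4.2. ∎

The exceptional set depends on $P$ but not on the strategy. For scale, a probability estimated from 84 YES answers out of 113, as in [1], has a standard error of about $0.2$ in log-odds.

### C. Every Calibration

At an exceptional calibration, the fragility may come from pairs that $\pi$ never examines. We therefore give a second bound that depends only on $\pi$. It needs the following estimate, whose proof adapts Hutchcroft's argument [4] for the size of the largest cluster.

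**Proposition 4.4.** *For every $P$, the standard deviation of $g$ is at most 10.*

*Proof:* A tree with $k\ge2$ edges splits into two edge-disjoint subtrees with at least $k/3$ edges each, by grouping the branches at a centroid. Each subtree joins at least a ninth as many pairs as the tree.

Split every such tree in a spanning forest of $x$, and share out the single-edge trees evenly. We obtain two disjoint sets of YES pairs, each joining at least $(|S(x)|-1)/9$ pairs. By the van den Berg–Kesten inequality [5], an increasing event has two disjoint witnesses with probability at most the square of its own probability. Thus, for $z\ge1$,

$$\Pr[|S|\ge10z]\le\Pr[|S|\ge z]^2.$$

Let $X$ be the number of decimal digits of $|S|$, with $X=0$ if $S$ is empty. Then $\Pr[X\ge j+1]\le\Pr[X\ge j]^2$ for $j\ge1$. Let $j_0$ be the largest $j$ with $\Pr[X\ge j]>1/2$. For $i\ge0$, iterating gives

$$\Pr[X>j_0+i]\le2^{-2^i}\le2^{-i-1},\qquad\Pr[X<j_0-i]\le1-2^{-2^{-i}}\le2^{-i}.$$

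So $E(X-j_0)^2\le\frac32\sum_{i\ge0}(2i+1)2^{-i}=9$. Since $|g-X\ln10|\le\ln10$, the standard deviation is at most $4\ln10<10$. ∎

**Proposition 4.5.** *Let $\pi$ have budget $B$ and receive $Y\ge1$ YES answers in expectation, and let $0<\epsilon<1$. With $m=r=\lceil640\sqrt Y/\epsilon^3\rceil$, Algorithm 2 has loss at most $\epsilon$ and asks $O(YB/\epsilon^6)$ questions.*

*Proof:* We show that $\pi$ tolerates a little noise, and that the noisy strategy has a predictable output after a few batches. The noise appears only in the analysis. Fix $0<\eta<1$ and let $\kappa=1-\eta$.

*Step 1: tolerating noise.* Following O'Donnell and Servedio [6], consider $M=\sum_{e\in A}(x_e-p_e)$, where $A$ is the set examined by $\pi_\eta$. This is the final value of a martingale, so $E[M]=0$ and $E[M^2]=E\sum_{e\in A}v_e\le Y$.

The event $e\in A$ does not depend on $(x_e,y_e)$. Hence $E[gM]=E\sum_{e\in A}v_eD_eg$. By Cauchy–Schwarz and Proposition 4.4, this is at most $10\sqrt Y$. Now (2) and Proposition 4.1 give

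$$\mathrm{Acc}(\pi)-\mathrm{Acc}(\pi_\eta)\le40\eta\sqrt Y.\tag{3}$$

The same holds on each $P^j$, with the expected YES count of $\pi$ on $P^j$ in place of $Y$. These counts average to $Y$. By Jensen's inequality, (3) holds on average over $P^j$.

*Step 2: $F_1$ as an inner product.* For $O\neq\emptyset$, let $\phi(O)$ be the function $(e,s)\mapsto\sqrt2\cdot\mathbf 1[e\in O]\exp(-s|O|)$ of a pair $e$ and a real $s>0$. Let $\phi(\emptyset)$ be a further unit vector, orthogonal to these. Summing over $e$ and integrating over $s$ gives $\langle\phi(O),\phi(S)\rangle=F_1(O,S)$. That $F_1$ is such a kernel is classical [7].

Let $h(y)$ be the average of $\phi(O)$ over the coins of $\pi$ when it runs on $y$. On $P^j$, write $h=\sum_I\hat h_j(I)\chi_I$. Here $I$ ranges over sets of uncertain pairs, and $\chi_I(y)=\prod_{e\in I}(y_e-p_e)/\sqrt{v_e}$. Let $\psi(x)=\phi(S(x))$ have coefficients $\hat\psi_j(I)$.

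The accuracy of $\pi_\eta$ on $P^j$ is $\sum_I\kappa^{|I|}\langle\hat h_j(I),\hat\psi_j(I)\rangle$. The term $I=\emptyset$ is the accuracy of a rehearsal. By Cauchy–Schwarz, the other terms add at most $\sqrt{V_j}$, where

$$V_j=\sum_{I\ne\emptyset}\kappa^{|I|}\|\hat h_j(I)\|^2.$$

We split $V_j$ according to whether $I$ meets batch $j+1$.

*Step 3: sets that miss the batch.* We use the method of Schramm and Steif [8]. Take a family of sets $I$, all of the same size $k\ge1$. Let $w=\sum\|\hat h_j(I)\|^2$ be its mass and let $G=\sum\hat h_j(I)\chi_I$, both summed over the family.

Run one rehearsal, with transcript $\mathcal T$ and output $O$. Then $w=E\langle\phi(O),E[G\mid\mathcal T]\rangle$, so

$$w^2\le E\|E[G\mid\mathcal T]\|^2=w-E[\mathrm{Var}(G\mid\mathcal T)].$$

Fixing the examined answers does not change the coefficient of a $k$-set that avoids the examined pairs. So the conditional variance is at least the mass of the sets that the rehearsal misses. This mass therefore has expectation at most $w-w^2$.

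Start from all $k$-sets, whose mass is at most 1, and apply this bound to the surviving sets after each rehearsal. By Jensen's inequality, the expected mass after $r$ rehearsals is at most $1/r$. The sets that miss the batch thus contribute at most $\sum_{k\ge1}\kappa^k/r\le1/(\eta r)$ to $E[V_j]$.

*Step 4: sets that meet the batch.* As in [9], use the potential $\Psi_j=\sum_I\kappa^{|I|}\|\hat h_j(I)\|^2\in[0,1]$. Given $P^j$, the next batch $U$ is independent of $x$. By orthogonality, the expectation of $\Psi_{j+1}$ over its answers is $\sum_I\kappa^{|I\setminus U|}\|\hat h_j(I)\|^2$.

If $I$ meets $U$, then $\kappa^{|I\setminus U|}-\kappa^{|I|}\ge\eta\kappa^{|I|}$. These sets therefore contribute at most $E[\Psi_{j+1}-\Psi_j]/\eta$ to $E[V_j]$. The average of this over $j<r$ is at most $1/(\eta r)$.

Altogether, the loss is at most $40\eta\sqrt Y+\sqrt{2/(\eta r)}$. Taking $\eta=\epsilon/(80\sqrt Y)$ makes each term at most $\epsilon/2$. The algorithm asks at most $r^2B$ questions. ∎

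## V. LOWER BOUNDS

We now show that no algorithm, whatever its running time, can improve these batch counts with a polynomial budget. Fix an integer $c\ge1$ and a small absolute constant $\delta>0$, and let $D=3c+9$. The notation $O(\delta)$ hides absolute constants. All other asymptotics are for $L\to\infty$ with $c$ and $\delta$ fixed.

### A. A Critical Network

Let $u=2^{-1/L}$, and define $\gamma$ by

$$u=(1-\gamma)\big(1-(1-u)/L\big)^L.\tag{4}$$

The $L$th power exceeds $u$ by between $(1-u)^2/4$ and $(1-u)^2/2$. It follows that $1/(16L^2)\le\gamma\le1/(2L^2)$.

Erdős and Sachs [10] showed that there is an $(L+1)$-regular graph $H$ with girth greater than $2D$ and $L^{O(D)}$ vertices. In $H$, the last $D$ steps of a non-backtracking walk are determined by their endpoints. So for $\ell\ge D$,

$$\text{at most }2L^{\ell-D}\text{ such walks of length }\ell\text{ lead from one given vertex to another.}\tag{5}$$

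The *network* consists of $L$ copies of $H$, whose edges have probability $1/L$, together with a source and a sink. In each copy we choose a root and give one of its edges probability 0. The source is joined to every root with probability 1. Every vertex of every copy has an *exit*, a pair with the sink of probability $\gamma$. All other pairs have probability 0. Let $f=1$ if the source is joined to the sink, and $f=0$ otherwise.

Put $\Lambda=\lceil\gamma^{-1}\ln(1/\delta)\rceil=\Theta(L^2)$. The sequential strategy $\sigma$ runs breadth-first search from all the roots. It *processes* a vertex by asking its exit and its uncertain edges to undiscovered neighbours. It answers $f'=1$ when an exit is YES. It answers $f'=0$ when the search dies out or $\Lambda$ vertices have been processed.

The budget of $\sigma$ is $B=(L+1)\Lambda$, and its expected YES count is at most $2\Lambda$. It can err only after $\Lambda$ exits are NO, which has probability at most $\delta$.

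**Proposition 5.1.** *Let $L$ be large, and recalibrate the network by $|t|\le\delta/\sqrt\Lambda$. Then $\sigma$ errs with probability at most $2\delta$. Every strategy with budget $B^c$ and $r\le\delta^2L/D$ batches guesses $f$ correctly with probability at most $1/2+O(\delta)$.*

*Proof:* We can generate the true world from two independent worlds $x$ and $y$. Use $x$ on the set $A$ that $\sigma$ asks when run on $x$, and use $y$ elsewhere.

*Step 1: removing the shift.* The relative entropy of an unshifted answer with respect to a shifted one is $\ln(1-p+p\exp(t))-pt\le pt^2$. For the whole transcript of $\sigma$, it is at most $2\Lambda t^2$. By Pinsker's inequality, drawing $x$ from the unshifted network changes the law of the transcript by at most $\delta$ in total variation. This proves the claim about $\sigma$. It remains to bound the probability of guessing $f'$ when $x$ is unshifted.

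*Step 2: a batch advances at most $D$ levels.* Let $A_d$ be the pairs that $\sigma$ asks while processing vertices of depth less than $d$. Let $\mathcal F_d$ be that part of its transcript.

In the *ideal run* of the batch strategy, batch $j$ is answered from $x$ on $A_{jD}$ and from $y$ elsewhere. Batch $j$ is then determined by $\mathcal F_{(j-1)D}$, $y$ and the coins. The final guess is determined by $\mathcal F_{rD}$, $y$ and the coins. The real and ideal runs agree unless some ideal batch $j$ contains a pair of $A\setminus A_{jD}$.

Such a pair has an endpoint that is reached from a vertex of depth $(j-1)D$ by a YES path. The path has length between $D$ and $\Lambda$ and avoids $A_{(j-1)D}$. The vertices of depth $(j-1)D$ are determined by $\mathcal F_{(j-1)D}$, and their expected number is at most $L$.

Condition on $\mathcal F_{(j-1)D}$, $y$ and the coins. By (5), each such vertex accounts for a given pair with probability at most $4\Lambda L^{-D}$. The runs therefore differ with probability at most $4rB^cL\Lambda L^{-D}=o(1)$.

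*Step 3: the search sees trees.* A *clash* occurs when $\sigma$ starts to process a vertex with a discovered $H$-neighbour other than its parent. A clash yields a path from a root, followed by a cycle of length $\ell\le2\Lambda+1$, in which all edges but one are YES.

The path has length at most $\Lambda$. For each length, the expected number of YES paths from roots is at most $L$. By (5), a clash has probability at most

$$L(\Lambda+1)\sum_{\ell\le2\Lambda+1}\ell\cdot2L^{\ell-D}L^{-(\ell-1)}=O(\Lambda^3L^{2-D})=o(1).$$

*Step 4: the first levels say little.* Consider a branching process with $L$ ancestors. Each individual has a $\mathrm{Binomial}(L,1/L)$ number of children and is marked with probability $\gamma$. Let $f^*$ indicate that some individual is marked.

Generate the answers of $\sigma$ from this process until the first clash, and from independent coins afterwards. Then $\Pr[f^*\ne f']\le\delta+o(1)$. Moreover, $\mathcal F_d$ depends only on those coins and on the marks and children of individuals of depth less than $d$.

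The probability that one ancestor's family has no mark solves (4). By convexity, $u$ is the only solution in $[0,1]$. Hence $\Pr[f^*=0]=u^L=1/2$.

Let $Z_d$ be the size of generation $d$. It has mean $L$ and variance at most $Ld$. Given the first $d$ levels, the probability that $f^*=0$ is zero if a mark has appeared, and $u^{Z_d}$ otherwise. For $d\le L$, its expected distance from $1/2$ is at most

$$\gamma Ld+E|Z_d-L|/L\le2\sqrt{d/L}.$$

For $d=rD$ this is at most $2\delta$. The ideal run thus guesses $f^*$ with probability at most $1/2+2\delta$. Adding the errors from the four steps completes the proof. ∎

### B. The Worst Calibration

To turn guesses into accuracy, put the source and the sink in two disjoint groups of $M\ge2$ records each. Let $S_0$ be the pairs within a group, and $S_1$ all pairs in the union of the groups. Then $\mu=|S_1|/|S_0|\ge2$.

For an output $O$, write $a_i=F_1(O,S_i)$ and $z=|O|/|S_0|$. We have

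$$a_0+a_1\le\frac{2\min(z,1)}{z+1}+\frac{2\min(z,\mu)}{z+\mu}\le1+\frac2{1+\mu}\le\frac53.$$

Indeed, the middle expression increases up to $z=1$, decreases up to $\sqrt\mu$, increases up to $\mu$, and then decreases.

Any ER strategy yields a guess of $f$. We simulate its questions outside the network with coins, and guess 1 with probability $(1+a_1-a_0)/2$. If this guess is correct with probability $\frac12+\beta$, then $E[a_f]=E[a_0+a_1]/2+\beta\le\frac56+\beta$.

Now suppose that, with probability $1-O(\delta)$,

$$S_f\subseteq S(x)\quad\text{and}\quad|S_f|\ge(1-O(\delta))\,|S(x)|.\tag{6}$$

By (1) and Proposition 5.1, running $\sigma$ and returning $S_{f'}$ has accuracy $1-O(\delta)$. Every strategy with budget $B^c$ and at most $\delta^2L/D$ batches has accuracy at most $5/6+O(\delta)$. We fix $\delta\le0.005$ so that these bounds are at least $0.99$ and at most $0.84$.

**Proposition 5.2.** *For every $c$ there are $a>0$ and graphs with arbitrarily large $n$ that have the following property. Some sequential strategy, with budget $B$ and expected YES count $Y$, has accuracy at least 0.99. Every strategy with budget $B^c$ and at most $a\max(\sqrt Y,n^a)$ batches has accuracy at most 0.84.*

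*Proof:* Let the copies of $H$ have $N$ vertices in total. Take $M=N^2$, and join each group internally by pairs of probability 1. At most $N(2M+N)=o(M^2)$ pairs of $S(x)$ lie outside $S_f$, so (6) holds. Finally, $Y=O(L^2)$ and $n=L^{O(1)}$. ∎

### C. Most Calibrations

**Proposition 5.3.** *For every $c$ there are $a>0$ and graphs $P$ with arbitrarily large $n$ such that the following holds for a set of $t\in[0,1]$ of measure at least 0.99. On $P_t$, some sequential strategy with budget $B=\Theta(\log^3n)$ has accuracy at least 0.99. Every strategy with budget $B^c$ and at most $a\ln n$ batches has accuracy at most 0.84.*

*Proof:* We build many networks, each critical at a different calibration. We arrange that the one which is currently critical dominates the accuracy.

We use the *switches* of Moore and Shannon [11]. For $0<\alpha,\zeta<1/2$, a switch is a two-terminal graph with $(\alpha^{-1}\log(2/\zeta))^{O(1)}$ independent edges. It joins its terminals with probability at least $1-\zeta$ if the edge probability is at least $1/2+\alpha$. It joins them with probability at most $\zeta$ if the edge probability is at most $1/2-\alpha$.

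Let $k=\lceil\sqrt\Lambda/\delta\rceil=\Theta(L)$, $K=\lceil1/\delta\rceil$ and $t_i=i/k$. For $0\le i<k$, level $i$ is built as follows.

- It has two groups of $K^{k+i}$ blocks each. A block consists of $W$ records joined with probability 1.
- Consecutive blocks of a group are linked by a switch with $\alpha=\delta/(5k)$ and $\zeta=\delta K^{-2k}$. Its edges have probability $1/2$ in $P_{t_i}$.
- The two groups are linked by a copy of the network, recalibrated so that it is unshifted in $P_{t_i}$.

There are at most $4K^{2k-1}$ blocks in all. The number of records outside blocks is $2^{O(L)}$ and does not depend on $W$. We set $W$ equal to this number, so $n=2^{\Theta(L)}$.

Take $t\in[t_i+\delta/k,\ t_{i+1}-\delta/k]$. These intervals have total length $1-2\delta$. With probability at least $1-\delta$, every switch at a level up to $i$ joins its terminals, and no higher switch does.

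Define $f$ and $S_f$ from level $i$, whose groups have size $M=K^{k+i}W$. Then $S_f\subseteq S(x)$, and the other pairs of $S(x)$ are of three kinds.

- At most $Wn=O(K^{2k-1}W^2)$ pairs contain a record outside the blocks.
- At most $\sum_{j<i}2(K^{k+j}W)^2$ pairs join block records of lower levels.
- At most $8K^{2k-1}W^2$ pairs join block records of higher levels, since each cluster there contains at most two blocks.

Each count is $O(\delta)M^2$, so (6) holds. The network of level $i$ is shifted by at most $1/k\le\delta/\sqrt\Lambda$, so Proposition 5.1 applies. Since $L=\Theta(\log n)$, the result follows. ∎

By Proposition 4.3, some of these graphs $P_t$ have fragility at most $4\ln n$. The linear dependence on $\Phi$ in Proposition 4.2 is therefore optimal as well.

## VI. RELATED WORK

Wang et al. [12] post ER questions in parallel, and Black et al. [13] determine the worst-case round complexity of learning a partition. In both works, an answer tells whether two records belong to the same entity. With the local answers of [1], a NO does not separate two entities, and the batching method proposed there has no guarantee.

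The closest guarantees for batched stochastic optimization assume diminishing returns. Esfandiari et al. [14] compete with the best sequential policy in polylogarithmically many rounds under adaptive submodularity. Agarwal et al. [15] and Ghuge et al. [16] trade rounds against cost for submodular cover. Proposition 5.2 rules out polylogarithmic rounds for expected $F_1$, and our upper bounds do not use submodularity.

Diwan et al. [2] give the sequential optimum used in Section III. Goemans and Vondrák [17] cover a random minimum spanning tree in one round by keeping the edges that are likely to be needed. Algorithm 1 iterates this idea, and Proposition 3.1 compares it with the optimum of each instance, for arbitrary probabilities.

Rehearsal comes from the attack of Mahmoody et al. [18] on time-lock puzzles. Their number of rounds is proportional to the number of oracle queries that generate the puzzle. The analogous quantity here is the number of answers needed to determine the gold standard, which can be $\Theta(n^2)$.

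Blanc et al. [19] combine [3] with total influence as a potential. They obtain sequential strategies for Boolean functions whose error is within a constant factor of a benchmark's. The square-root influence bound of [6] concerns decision trees that compute a monotone function. Proposition 4.5 has additive loss and applies to strategies that need not compute, or even approximate, the gold standard. Averaging influence over a parameter, as in Proposition 4.3, is standard in the study of sharp thresholds.

Our network draws on the use of critical percolation in query complexity by Benjamini et al. [20], and on the tree-like behaviour of percolation on graphs of high girth [21].

## VII. CONCLUSION

We have determined how many batches crowd ER needs when answers are local, independent and error-free. Exact resolution needs logarithmically many, with almost no extra questions. With a polynomial budget and a fixed loss in accuracy, matching an arbitrary strategy takes $\Theta(\log n)$ batches on the worst graph at most calibrations, and $\Theta(\sqrt Y)$ batches at the worst calibration. We have not shown that the numbers of questions in Section IV are optimal. In particular, it remains open whether a constant-factor increase in questions allows polylogarithmically many batches at most calibrations.
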